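# Minimum work under matched force and flow reproduces finite-time dynamical phase transitions in nonlinear landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an overdamped particle in a smooth, nonlinear energy landscape, immersed in a fluid whose friction is linear and may have memory. When the force on the particle is matched to a motion of the fluid, the mechanical work equals the temperature $T$ times the log-likelihood ratio of driven and undriven trajectories. The minimum mean work over matched protocols then yields the rate function of relaxation after a quench, with an error of order $T\ln(1/T)$ relative to its finite-temperature counterpart. For a fluid without memory, we further prove that every kink of the rate function lies within a distance of order $T$ of an exact kink of the minimum work, and conversely. No symmetry or genericity is assumed. The estimates hold for small $T$, on compact sets of positions and times, under growth conditions on the landscape. Both orders are optimal.

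---

*Introduction.* In equilibrium, the probability of a rare fluctuation can be found without waiting for it: one measures the reversible work needed to produce it. A counterpart for processes of finite duration would be especially useful for finite-time dynamical phase transitions (FTDPTs). At such a transition, the most likely way to reach a state after a quench changes abruptly, and the rate function develops a kink [1,2]. The trajectories involved are exponentially rare, and any finite noise rounds the kink.

Meibohm, Monter, Loos and Bechinger [3] found such a counterpart for free diffusion. They added a final penalty to the minimum-work problem for a harmonic trap [4]. The optimal work then has the form of the relaxation rate function, with time reversed and rescaled by four. Their companion paper [5] treats linearized dynamics with general quadratic costs. There the mean work still corresponds to free diffusion, and relaxation in a harmonic potential already requires a different cost.

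For nonlinear dynamics, rate functions are known to solve control problems whose cost is the squared control force [6–10]. That cost is not the work done on the system. Dissipated heat is known to bound the enhancement of rare transitions [11]. The question raised by Ref. [3] is whether mechanical work gives the rate function itself in a nonlinear landscape, and whether it locates the transitions at nonzero temperature.

Here we show that it does both if the fluid is moved together with the force, according to a rule that is independent of the landscape. The rate function is obtained for linear friction with or without memory. Without memory, every transition is located with an error linear in $T$. With memory, we prove that a transition persists if finitely many optimal paths compete at it.

*Control problem.* We set $k_{\rm B}=1$. A particle at $X(s)\in\mathbb R^n$, $0\le s\le t$, starts from $X(0)=x$ with the fluid in equilibrium around it. A *protocol* is a pair of prescribed square-integrable functions: a force $f(s)$ on the particle and a velocity $w(s)$ of the fluid. For one colloid, $w$ is the velocity of the sample stage. For several, the flow at each particle must be controlled.

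The fluid exerts a force $B$, which balances the landscape force $F$ and the control force:

$$B=-\Gamma(\dot X-w)+\xi,\qquad B+F(X)+f=0. \tag{1}$$

The friction operator is

$$(\Gamma v)(s)=\gamma v(s)+\int_0^s K(s-s')\,v(s')\,ds'.$$

Here $\gamma>0$ and $K(s)=\int\cos(\omega s)\,\mu(d\omega)$, where $\mu$ is a finite measure with values in the real positive semidefinite matrices. This includes Newtonian fluids, $K=0$, and generalized Maxwell fluids.

We write $(\cdot,\cdot)$ for the scalar product of $L^2[0,t]$ and $\Gamma^\dagger$ for the adjoint. By the fluctuation–dissipation relation, $\xi$ is centered Gaussian noise with covariance $TC$, where $C=\Gamma+\Gamma^\dagger\ge2\gamma$.

The force and the stage both perform work [12]. Including a final penalty $\Phi$, the total work is

$$W=W^{\rm d}+\Phi(X(t)),\qquad W^{\rm d}=(f,\dot X)+(w,B). \tag{2}$$

Except in Theorem 1, which needs less, we make the following assumption.

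**(A)** $F$ is smooth, and each of its derivatives of order at least one is bounded. $\Phi$ is smooth and bounded below, and it and each of its derivatives grow at most polynomially.

For a quench from a potential $V$ to a potential $U$, we take $F=-\nabla U$ and $\Phi=V-U$. The penalty is then the work needed to undo the quench. Assumption (A) covers the quartic double well of Ref. [3] released into a flat or harmonic potential, and it allows $U$ to have any number of wells.

A force alone cannot reproduce this relaxation. At $T=0$ and $w=0$, any path can be produced by a suitable $f$, at the cost

$$W=\tfrac12(\dot X,C\dot X)+V(X(t))-U(x).$$

The optimal paths are therefore the same for every $U$. The relaxation does depend on $U$: for the double well it has a transition when $U=0$, and none when $U=V$.

*Matched protocols.* We call a protocol *matched* if $f=\Gamma^\dagger w$, that is,

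$$f(s)=\gamma w(s)+\int_s^t K(s'-s)\,w(s')\,ds'. \tag{3}$$

This is a mechanical analogue of conjugate impedance matching [13]. It can be implemented without a model of the fluid. One holds the particle fixed, moves the stage with velocity $w(t-s)$, records the mean drag, and reads the record backwards.

We write $\langle\cdot\rangle_w$ for averages under a matched protocol and $\langle\cdot\rangle_0$ for averages without driving.

**Theorem 1.** *Let $T>0$, and let $F(x,s)$ be any continuous force that is uniformly Lipschitz in $x$. For every matched protocol,*

$$W^{\rm d}=\tfrac12(w,Cw)+(w,\xi), \tag{4}$$

*and every bounded observable $O$ of the trajectory satisfies*

$$\big\langle O\,e^{-W^{\rm d}/T}\big\rangle_w=\langle O\rangle_0. \tag{5}$$

*Conversely, a protocol for which (5) holds for all such $F$ is matched.*

All proofs are in the Supplemental Material. Equation (5) is related to Crooks' path-ensemble relation [14] and to work relations with auxiliary flows [15]. Its particular feature is that the right-hand side refers to the undriven system.

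The reason is that time reversal changes the sign of $w$ but not of $f$. In the reversed matched protocol, force and drag cancel exactly, so the reverse of the control experiment is undriven relaxation. This explains the exchange of initial and final conditions in Ref. [3]. The factor of four also follows. For a free particle in a Newtonian fluid, the flow supplies half of the displacement, which reduces the dissipation to one quarter.

*Rate function from mean work.* Define the minimum over matched protocols and the exponential average

$$\mathscr W_T(x,t)=\min_w\langle W\rangle_w,\qquad \mathscr L_T(x,t)=-T\ln\big\langle e^{-\Phi(X(t))/T}\big\rangle_0 .$$

For a quench, assume that $Z_T=\int e^{-V/T}dx$ is finite. Let $P(x,t)$ be the density of a particle that was equilibrated in $V$ and has relaxed in $U$ for a time $t$. We set $\mathscr V_T=-T\ln(Z_TP)$. With $\min V=0$, the rate function is the limit $\mathscr V_0$ of $\mathscr V_T$ as $T\to0$.

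**Theorem 2.** *Assume (A), and let $Q\subset\mathbb R^n\times(0,\infty)$ be compact. There is a constant $c$ such that, on $Q$ and for $0<T\le\frac12$,*

$$|\mathscr W_T-\mathscr W_0|\le cT,\qquad 0\le\mathscr W_T-\mathscr L_T\le cT\ln(1/T). \tag{6}$$

*Under any optimal protocol, the standard deviation of $W$ is at most $cT$. For a quench, $\mathscr V_T=U+\mathscr L_T$, and hence*

$$\mathscr V_0(x,t)=U(x)+\mathscr W_0(x,t). \tag{7}$$

Once the optimal protocol is known, a single run therefore determines $\ln P$ up to an error of order $\ln(1/T)$, although $\ln P$ itself is of order $1/T$. The estimate is uniform across transitions. Given Theorem 1, the leading order of (6) is the classical weak-noise limit [6]. Our error bound uses the Laplace method for Gaussian measures [16].

*Finite-time control transitions.* We call $(x,t)$ a *kink* of $\mathscr W_T$ if $\mathscr W_T(\cdot,t)$ is not differentiable at $x$, and we denote the set of kinks by $\Sigma_T$. At a kink, at least two distinct protocols are optimal. By Eq. (7), $\Sigma_0$ is the set of FTDPTs.

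Theorem 2 does not locate these sets. Indeed, $\mathscr L_T$ converges to the same limit as $\mathscr W_T$ and is smooth in $x$ for every $T>0$. Perturbation theory around individual optimal paths is also insufficient, because these paths may be degenerate or form continua. The following result covers all such cases.

**Theorem 3.** *Assume (A) and $K=0$, and let $Q\subset\mathbb R^n\times(0,\infty)$ be compact. There are $c,T_0>0$ such that, for all $T,T'\in[0,T_0]$,*

$$\operatorname{dist}\big((x,t),\Sigma_{T'}\big)\le c\,|T-T'|\qquad\text{for every }(x,t)\in\Sigma_T\cap Q. \tag{8}$$

Taking $T=0$ shows that weak noise removes none of the FTDPTs from the control experiment. Taking $T'=0$ shows that it creates no kinks away from them.

Related stability results are known for cut loci and medial axes [17,18], where the perturbed problem is of the same geometric type as the original one. Here a protocol cannot react to the noise, so dynamic programming in $x$ is unavailable for $T>0$. We construct a Hamilton–Jacobi equation in another way, with temperature as a second time variable. Along lines on which $t$ increases much faster than $T$ changes, its Hamiltonian is convex, and kinks cannot heal.

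With memory, we prove a weaker statement.

**Theorem 4.** *Assume (A), with any kernel $K$ as above. Let $(x,t)\in\Sigma_0$ have finitely many optimal protocols at $T=0$. Then every neighborhood of $x$ contains a kink of $\mathscr W_T(\cdot,t)$ for all sufficiently small $T$.*

The double well $V=\frac{V_0}{4}(x^2/x_{\rm m}^2-1)^2$ with $U=K=0$ shows that the orders $T\ln(1/T)$ in (6) and $|T-T'|$ in (8) are optimal. Its FTDPT begins at $t_{\rm c}^R=\gamma x_{\rm m}^2/(2V_0)$. At $(0,t^R_{\rm c})$ one has $\mathscr W_T-\mathscr L_T=\frac14T\ln(1/T)+O(T)$, and the control transition begins at

$$t_{\rm c}(T)=t_{\rm c}^R\,\big[1+3T/V_0+O(T^2)\big]. \tag{9}$$

By comparison, the direct relaxation measurement of Ref. [3] is rounded over a time window of order $\sqrt T$.

*Other actuators.* In a Newtonian fluid, the force may come from a harmonic trap, $f=\kappa[\lambda(s)-X(s)]$, with the stage following the rule $\gamma w=f$ at every instant. The minimum mean work over $\lambda$ is then again $\mathscr W_0+O(T)$, and Theorem 3 holds for it.

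The matching can also be replaced by a property of the apparatus. Let $F=-\nabla U$ and $f=0$. Suppose that a resting substrate supplies the friction $a^2\gamma$ and a moving Newtonian fluid supplies $(1-a^2)\gamma$, where $0<a<1$. At $T=0$, the work of the stage is

$$W^{\rm d}=\alpha S+\beta\,[U(X(t))-U(x)],\qquad \alpha=\frac{4a}{1-a^2},\quad\beta=\frac{1-a}{1+a}. \tag{10}$$

Here $S$ is the matched driving work for the same path traversed in time $t/a$. With the penalty $\alpha\Phi-\beta U$, the minimum over *all* stage motions is thus $\alpha\mathscr W_0(x,t/a)-\beta U(x)$. This unconstrained minimum-work problem has exactly the transitions of the nonlinear relaxation, at rescaled times.

*Conclusion.* Matching force and flow turns the action of a rare trajectory into mechanical work. This extends the correspondence of Ref. [3] from free diffusion to smooth nonlinear landscapes and linear viscoelastic fluids. In Newtonian fluids, the control experiment reproduces the dynamical phase diagram on compact sets with an error of order $T$, and its transitions remain sharp. Our results require linear, position-independent friction and control of every coordinate of $X$. They do not address the effort needed to find the optimal protocol. Whether Theorem 3 extends to fluids with memory remains open.

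---

# Supplemental Material

We first derive the work identity and detailed balance with memory. We then collect properties of the noise-averaged penalty and prove the error bounds. Finally, we treat the transitions and the examples. Throughout, $c$ denotes constants that are uniform on the compact set under consideration.

## I. Work as a likelihood ratio

Equation (1) reads $\Gamma\dot X=F+f+\Gamma w+\xi$. We interpret it in the integrated form

$$\gamma[X(s)-x]+\int_0^sK(s-s')[X(s')-x]\,ds'=\int_0^sF\,ds'+\eta(s), \tag{S1}$$

where $\eta(s)=\int_0^s(f+\Gamma w+\xi)\,ds'$. This Volterra equation has a unique continuous solution for each continuous $\eta$.

The operator $\Gamma$ is invertible on $L^2[0,t]$. Hence $\dot X$, like $\xi$, can be paired with deterministic $L^2$ functions, and $(w,\Gamma\dot X)=(\Gamma^\dagger w,\dot X)$. Inserting $B$ into Eq. (2) gives, for any protocol,

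$$W^{\rm d}=(f-\Gamma^\dagger w,\dot X)+\tfrac12(w,Cw)+(w,\xi). \tag{S2}$$

For a matched protocol this is Eq. (4). Moreover, $f+\Gamma w=Cw$, so $X$ solves the undriven equation with the noise $\xi'=\xi+Cw$. By the Cameron–Martin formula [19], the law of $\xi'$ has the density

$$\exp\Big\{\big[(w,\xi')-\tfrac12(w,Cw)\big]/T\Big\}=e^{W^{\rm d}/T}$$

with respect to the law of $\xi$. This proves Eq. (5).

For the converse, take $O=1$ and compare $F=0$ with a spatially uniform force $F(s)$. By Eq. (S2), the work changes by the deterministic amount $(f-\Gamma^\dagger w,\Gamma^{-1}F)$. Equation (5) forces this amount to vanish for every continuous $F(s)$. The functions $\Gamma^{-1}F$ are dense in $L^2$, so $f=\Gamma^\dagger w$. This proves Theorem 1. ∎

## II. Detailed balance with memory

Let $F=-\nabla U$, and let $p_t(x,dy)$ be the law of the undriven $X(t)$. We recall why the measure $e^{-U(x)/T}dx\,p_t(x,dy)$ is symmetric in $x$ and $y$.

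First let $K(s)=\sum_jc_jc_j^{\mathsf T}\cos\omega_js$ be a finite sum with $c_j\in\mathbb R^n$. Following Zwanzig [20], introduce the energy

$$E=U(X)+\tfrac12\sum_j\big[(y_j-c_j\cdot X)^2+z_j^2\big]$$

and the dynamics

$$\gamma\dot X=-\partial_XE+\sqrt{2\gamma T}\,\dot b,\qquad \dot y_j=\omega_j\,\partial_{z_j}E,\qquad \dot z_j=-\omega_j\,\partial_{y_j}E,$$

where $b$ is a Brownian motion. Give $(y,z)$ their conditional Gibbs distribution at time zero. Eliminating them then yields the undriven Eq. (1).

With respect to the weight $e^{-E/T}$, the part of the generator acting on $X$ is symmetric. The part acting on $(y,z)$ is antisymmetric and changes sign under $z\to-z$. The process is therefore reversible up to this sign change. Integrating out $(y,z)$ gives the claimed symmetry.

A general $K$ is a locally uniform limit of such sums. The integrated Gaussian noises converge in law in the uniform topology, because their covariances converge and their increments have variance at most $c|s-s'|$. The solution of Eq. (S1) is continuous in $(K,\eta)$. Thus the symmetry, tested against continuous functions of compact support, passes to the limit.

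The relaxation starts from the density $Z_T^{-1}e^{-U/T}e^{-\Phi/T}$. By the symmetry,

$$P(x,t)=Z_T^{-1}e^{-U(x)/T}\int p_t(x,dy)\,e^{-\Phi(y)/T}.$$

This is the identity $\mathscr V_T=U+\mathscr L_T$.

## III. Noise-averaged penalty and optimal protocols

Fix a horizon $\tau$ larger than all durations considered. Let $g$ be the integrated noise at unit temperature. It is a Gaussian element of the space of continuous paths on $[0,\tau]$, with norm $\|\cdot\|_\infty$. Its Cameron–Martin space is

$$\mathcal H=\Big\{h=\int_0^{\,\cdot}Cw\,ds:\ w\in L^2[0,\tau]\Big\},\qquad\|h\|^2=(w,Cw).$$

We write $\hat h=(w,\dot g)$. Weak convergence in $\mathcal H$ implies uniform convergence.

Let $G(\eta)=\Phi(X(t))$, where $X$ solves Eq. (S1). By (A) and Gronwall's inequality, $X$ is a smooth function of $(x,\eta)$ with bounded derivatives of each positive order. Hence $G$ is smooth, with polynomially bounded derivatives. Equation (4) becomes

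$$W=\tfrac12\|h\|^2+\sqrt T\,\hat h+G(h+\sqrt T g), \tag{S3}$$

and the mean work is

$$J_T(h)=\tfrac12\|h\|^2+G_T(h),\qquad G_T(h)=\big\langle G(h+\sqrt Tg)\big\rangle .$$

We may minimize over all of $\mathcal H$. Indeed, the orthogonal projection onto protocols supported in $[0,t]$ preserves $h$ on $[0,t]$, and it strictly decreases the norm of every other protocol. We use three properties.

**(P1) Smoothness.** $G_T$ is smooth in $(h,x,T)$, including at $T=0$.

To see this, note that $\phi(\sigma)=\langle G(h+\sigma g)\rangle$ is smooth and even in $\sigma$. Its derivative with respect to $T=\sigma^2$ is $\frac12\int_0^1\phi''(u\sigma)\,du$, which is again smooth and even, so we may iterate. In particular, $G_T-G$ and its derivatives are $O(T)$ on bounded sets.

**(P2) Compactness.** Minimizers exist. If $(x_j,t_j,T_j)\to(x,t,T)$, any corresponding minimizers $h_j$ have a subsequence that converges in norm to a minimizer at $(x,t,T)$.

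Comparison with $h=0$ gives

$$\tfrac12\|h_j\|^2\le G_{T_j}(0)-\inf\Phi\le c. \tag{S4}$$

A subsequence converges weakly, and hence uniformly, to some $h$, so the penalties converge. Comparison with any fixed competitor shows that $h$ is a minimizer. Comparison with $h$ itself gives $\limsup\|h_j\|\le\|h\|$, so the convergence is in norm. The same argument applied to a minimizing sequence gives existence.

**(P3) Envelope property.** By (P1) and (P2), $\mathscr W_T(\cdot,t)$ is locally a minimum of functions with uniformly bounded second derivatives. It is therefore locally semiconcave. Its derivative in a direction $z$ is the minimum of $z\cdot\nabla_xJ_T$ over all minimizers. Thus it is differentiable exactly where all minimizers give the same value of $\nabla_xJ_T$, and its gradient is continuous on that set.

## IV. Derivation of the error bounds

Property (P1) and Eq. (S4) give $|\mathscr W_T-\mathscr W_0|\le cT$. Equation (5) with $O=e^{-\Phi(X(t))/T}$ gives $\mathscr L_T=-T\ln\langle e^{-W/T}\rangle_w$ for every matched protocol. Jensen's inequality then yields $\mathscr L_T\le\mathscr W_T$. To complete Eq. (6), we must show that

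$$\mathscr L_T\ge\mathscr W_0-cT\ln(1/T). \tag{S5}$$

We first replace $\Phi$ by $\chi\Phi+(1-\chi)\inf\Phi$, where $0\le\chi\le1$ is smooth, has compact support, and equals one on a large ball. This can only decrease $\mathscr L_T$. It leaves $\mathscr W_0$ unchanged on $Q$, because Eq. (S4) confines the optimal endpoints to a ball independent of $\chi$. We may thus assume that $|D^2G[\eta,\eta]|\le L\|\eta\|_\infty^2$ everywhere.

Let $(e_i)$ be an orthonormal basis of $\mathcal H$. The series $g=\sum_i\hat e_ie_i$ converges in mean square in the uniform norm [19]. Let $g_\perp$ be the sum over $i>m$. By Fernique's theorem, a centered Gaussian element with sufficiently small mean-square norm satisfies

$$\big\langle e^{L\|g_\perp\|_\infty^2/2}\big\rangle\le2 .$$

We fix $m$ large enough that this holds.

For $y$ in the span of $e_1,\dots,e_m$, let $k$ minimize $\frac12\|k\|^2+G(y+k)$ over the orthogonal complement, and call the minimum $R(y)$. Stationarity gives $DG(y+k)\,g_\perp=-\hat k$ almost surely. A Cameron–Martin shift by $k$ therefore cancels the linear term in the Taylor expansion of $G$:

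$$\begin{aligned}\big\langle e^{-G(y+\sqrt Tg_\perp)/T}\big\rangle
&=\big\langle e^{-[\|k\|^2/2+\sqrt T\hat k+G(y+k+\sqrt Tg_\perp)]/T}\big\rangle\\
&\le e^{-R(y)/T}\big\langle e^{L\|g_\perp\|_\infty^2/2}\big\rangle\le2e^{-R(y)/T}.\end{aligned}$$

The function $D(y)=\frac12\|y\|^2+R(y)-\mathscr W_0$ is nonnegative and is at least $\frac12\|y\|^2-c$. We average over the first $m$ Gaussian coordinates and use $e^{-D/T}\le e^{-D}$:

$$e^{-\mathscr L_T/T}\le\frac{2e^{-\mathscr W_0/T}}{(2\pi T)^{m/2}}\int e^{-D(y)}dy\le c\,T^{-m/2}e^{-\mathscr W_0/T}.$$

This proves Eq. (S5), without any assumption on the number or degeneracy of the minimizers.

Finally, return to the original $\Phi$ and let $h$ minimize $J_T$. Stationarity gives $\hat h=-DG_T(h)\,g$. Expanding Eq. (S3), we obtain

$$W=J_0(h)+\sqrt T\,[DG(h)-DG_T(h)]\,g+\mathcal R,$$

where $|\mathcal R|$ is at most $T$ times a fixed polynomial in $\|g\|_\infty$. The bracket is $O(T)$ by (P1). Hence the standard deviation of $W$ is at most $cT$. Together with Sec. II, this proves Theorem 2. ∎

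## V. Location of the transitions

Let $K=0$, and choose units with $\gamma=1$. Rescale time to $[0,1]$ and set $v(s)=t\,w(ts)$. Then

$$X'=tF(X)+2v+\sqrt{2Tt}\;b',\qquad J_T(v,x,t)=\frac{\|v\|_{L^2}^2}{t}+G_T(v,x,t).$$

In this form, (P1) also gives smoothness in $t$. Consequently, semiconcavity and the envelope formula hold jointly in $(x,t,T)$.

Let $Q'$ be a compact box that contains all $(x+z,t+r)$ with $(x,t)\in Q$, $|z|\le2$ and $0\le r\le1$. By (P2), there is $\rho$ such that $|\nabla_xJ_T|\le\rho$ at all minimizers with $(x,t)\in Q'$ and $T\le1$.

### A. The gradient determines the protocol

Let $\bar X$ be the noiseless path generated by $v$. For $p\in\mathbb R^n$, let $q_p$ solve

$$q_p'=-t\,DF(\bar X)^{\mathsf T}q_p,\qquad q_p(0)=p .$$

At $T=0$, the derivative of $\Phi(\bar X(1))$ with respect to a displacement of $\bar X(s)$ is $q_{\nabla_xG_0}(s)$. This holds for every $v$, optimal or not. Hence the smooth functions

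$$R_1=\nabla_vG_T-2q_{\nabla_xG_T},\qquad R_2=\partial_tG_T-\int_0^1q_{\nabla_xG_T}\cdot F(\bar X)\,ds$$

vanish identically at $T=0$. A minimizer $v$ with $p=\nabla_xJ_T$ satisfies

$$2v/t+2q_p+R_1(v,x,t,T)=0. \tag{S6}$$

We now regard Eq. (S6) as an equation for $v$, with $p$ as a free parameter. At $T=0$, it says that $v=-tq$, where

$$\bar X'=t\,[F(\bar X)-2q],\qquad q'=-t\,DF(\bar X)^{\mathsf T}q,\qquad(\bar X,q)(0)=(x,p). \tag{S7}$$

This initial value problem has exactly one solution on $[0,1]$, since $DF$ is bounded.

At $T=0$, the derivative of Eq. (S6) with respect to $v$ is invertible on $L^2$. Indeed, solving $2\,\delta v/t+2\,\delta q=\phi$ amounts to solving an inhomogeneous linear differential equation for $(\delta\bar X,\delta q)$ with zero initial data.

The implicit function theorem therefore gives a smooth solution $\mathsf v(x,p,t,T)$ for $(x,t)\in Q'$, $|p|\le\rho+1$ and small $T$. It is the only solution within a fixed distance of $\mathsf v(x,p,t,0)$. By (P2), every minimizer lies within that distance once $T$ is small enough. Thus every minimizer satisfies

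$$v=\mathsf v(x,\nabla_xJ_T,t,T). \tag{S8}$$

### B. Temperature as a second time

Evaluate the following expressions at $v=\mathsf v(x,p,t,T)$:

$$H_T(x,p,t)=\frac{\|v\|^2_{L^2}}{t^2}-\int_0^1q_p\cdot F(\bar X)\,ds-R_2,\qquad A_T(x,p,t)=\partial_TJ_T .$$

Both are smooth. By Eq. (S8), every minimizer satisfies

$$\partial_tJ_T=-H_T(x,\nabla_xJ_T,t),\qquad\partial_TJ_T=A_T(x,\nabla_xJ_T,t). \tag{S9}$$

The flow (S7) conserves $|q|^2-q\cdot F(\bar X)$. Therefore

$$H_0(x,p,t)=|p|^2-p\cdot F(x),$$

and $H_T-H_0$ is $O(T)$ together with its derivatives in $(x,p,t)$.

Now let $(x_0,t_0)\in\Sigma_T\cap Q$ and $T'\ne T$. For a small $\epsilon>0$, define

$$u(x,r)=\mathscr W_{T\pm\epsilon r}(x,t_0+r),\qquad 0\le r\le r_1=|T'-T|/\epsilon,$$

where the sign is that of $T'-T$. The function $u$ is locally semiconcave. By Eq. (S9), wherever it is differentiable it solves

$$\partial_ru+\mathcal K(x,\nabla u,r)=0,\qquad \mathcal K=H_{T\pm\epsilon r}\mp\epsilon A_{T\pm\epsilon r}, \tag{S10}$$

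with $H$ and $A$ evaluated at time $t_0+r$.

We extend $\mathcal K$ to all $(x,p)$ by multiplying $F$ and $\mathcal K-H_0$ with fixed smooth cutoffs. These leave $\mathcal K$ unchanged for $|x-x_0|\le1$ and $|p|\le\rho$. Since $\partial_p^2H_0=2$, we can choose $\epsilon$, and then $T_0\ll\epsilon$, such that $\partial_p^2\mathcal K\ge1$ everywhere and $r_1$ is as small as needed. These choices depend only on $Q$ and the model.

### C. Kinks do not heal

We use three standard facts for a smooth, uniformly convex Hamiltonian of this form.

1. A locally semiconcave function that solves the equation almost everywhere is a viscosity solution [21, Ch. 5].
2. For Lipschitz initial data, the viscosity solution is the minimum over curves of the initial value plus the action. Minimizing curves solve Hamilton's equations. Their final momentum equals the spatial gradient of the solution wherever that gradient exists [21, Ch. 6].
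3. Lipschitz viscosity solutions have a finite domain of dependence [22].

By facts 1 and 3, $u$ agrees for $|x-x_0|\le\frac12$ and $0\le r\le r_1$ with the global solution whose initial value is a cutoff of $u(\cdot,0)$. Fact 2 therefore applies to $u$ in this region. Propagation of singularities for such solutions is known [23]. We include the short argument that we need.

By Hamilton's equations, curves with final momentum at most $\rho$ have speed at most some constant $c_1$ on $[0,r_1]$. Suppose that $u(\cdot,r_1)$ has no kink in the closed ball $\mathcal B$ of radius $c_1r_1$ around $x_0$.

Each $y\in\mathcal B$ is then the endpoint of a unique minimizing curve. By (P3), the starting point $Y(y)$ of this curve depends continuously on $y$. Also $|Y(y)-y|\le c_1r_1$, so the map $y\mapsto x_0+y-Y(y)$ sends $\mathcal B$ into itself. Brouwer's theorem gives a point $y$ with $Y(y)=x_0$.

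Add $(1-r/r_1)(z-x_0)$ to the minimizing curve from $x_0$ to $y$, and let $S(z)$ be the action of the resulting curve from $z$ to $y$. The function $S$ is smooth, and

$$u(z,0)\ge u(y,r_1)-S(z),$$

with equality at $z=x_0$. Thus $u(\cdot,0)$ is touched from below at $x_0$ by a smooth function. Being semiconcave, it is differentiable there. This contradicts $(x_0,t_0)\in\Sigma_T$.

Hence $\Sigma_{T'}$ contains a point $(x_1,t_0+r_1)$ with $|x_1-x_0|\le c_1r_1$. Since $r_1=|T-T'|/\epsilon$, this proves Theorem 3. ∎

The proof used only (P1), (P2) and the form of $J_0$.

### D. Fluids with memory

Under the assumptions of Theorem 4, let $\mathcal D$ be the set of values of $\nabla_xJ_0$ at the minimizers for $(x,t)$. It is finite, and by (P3) it has at least two elements. Let $3\delta$ be the smallest distance between them.

By (P2), there is an arbitrarily small ball $\mathcal B$ around $x$ with the following property. For small $T$, the gradient $\nabla_xJ_T$ at every minimizer over $\mathcal B$ lies within $\delta$ of $\mathcal D$.

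Suppose that $\mathscr W_{T_j}(\cdot,t)$ has no kink in $\mathcal B$ along a sequence $T_j\to0$. Its gradient is then continuous, so it stays within $\delta$ of a single $p\in\mathcal D$. Along a subsequence, $p$ does not depend on $j$. In the limit, $y\mapsto\mathscr W_0(y,t)-p\cdot y$ is $\delta$-Lipschitz on $\mathcal B$.

Any other $p'\in\mathcal D$ satisfies

$$\mathscr W_0(x+z,t)\le\mathscr W_0(x,t)+p'\cdot z+O(|z|^2).$$

In the direction $p-p'$, the Lipschitz function therefore decreases with slope at least $3\delta$. This contradiction proves Theorem 4. ∎

## VI. Examples and other actuators

*Double well.* For $U=K=0$, the endpoint is Gaussian with variance $2Tt/\gamma$. Moving its mean from $x$ to $y$ costs at least $\gamma(y-x)^2/(4t)$, with equality for constant $w$. The averaged penalty $\tilde V(y)$ is an even quartic with

$$\tilde V''(0)=-\frac{V_0}{x_{\rm m}^2}\Big(1-\frac{6Tt}{\gamma x_{\rm m}^2}\Big).$$

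A kink exists exactly when $\gamma/(2t)+\tilde V''(0)<0$. The smaller root in $t$ gives Eq. (9).

At $x=0$ and $t=t^R_{\rm c}$, the quadratic terms in the Gaussian average cancel:

$$e^{-\mathscr L_T/T}=\sqrt{\frac{\gamma}{4\pi Tt}}\;e^{-V_0/(4T)}\int e^{-V_0y^4/(4x_{\rm m}^4T)}dy\ \propto\ T^{-1/4}e^{-V_0/(4T)}.$$

Since $\mathscr W_T=V_0/4+O(T)$, the difference $\mathscr W_T-\mathscr L_T$ is $\frac14T\ln(1/T)+O(T)$.

*Harmonic trap.* Set $\gamma=1$ and $w=f=\kappa(\lambda-X)$, and read Eq. (2) in the Stratonovich sense. Then

$$W^{\rm d}=\int_0^t|f|^2ds+\sqrt{2T}\int_0^tf\circ db,$$

and the last term has mean $-n\kappa Tt$.

Let $\bar X$ be the noiseless path and set $\bar w=\kappa(\lambda-\bar X)$. Since $\dot{\bar X}=F(\bar X)+2\bar w$, the map $\lambda\mapsto\bar w$ is a bijection of $L^2$. The deviation $Y=X-\bar X$ solves

$$\dot Y=F(\bar X+Y)-F(\bar X)-2\kappa Y+\sqrt{2T}\,\dot b ,$$

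so $\|Y\|_\infty\le c\sqrt T\,\|b\|_\infty$. The mean work is

$$\int_0^t\Big[|\bar w|^2-2\kappa\,\bar w\cdot\langle Y\rangle+\kappa^2\langle|Y|^2\rangle\Big]ds-n\kappa Tt+\langle\Phi(X(t))\rangle .$$

It is smooth and even in $\sqrt T$, and it reduces to $J_0$ at $T=0$. All terms after $\int|\bar w|^2$ are weakly sequentially continuous in $\bar w$, and their sum is at least $-c(1+\|\bar w\|_{L^2})$. The proofs of (P1) and (P2) therefore apply. They give the $O(T)$ estimate, and Sec. V gives Theorem 3 for this actuator.

*Substrate friction.* At $T=0$, force balance reads $(1-a^2)\gamma w=\gamma\dot X-F$. The fluid exerts the force $a^2\gamma\dot X-F$ on the particle. The power of the stage is therefore

$$\frac{(\gamma\dot X-F)\cdot(a^2\gamma\dot X-F)}{(1-a^2)\gamma}=\frac{|a\gamma\dot X-F|^2}{(1-a^2)\gamma}-\frac{1-a}{1+a}\,F\cdot\dot X .$$

The matched driving work of a noiseless path is $S=\frac1{4\gamma}\int|\gamma\dot X-F|^2ds$. Integrating the power and stretching time by $1/a$ gives Eq. (10).
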